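# A Potential-Function Proof for Level Methods with Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Fábián's efficiency estimates for the inexact Level Method and the inexact Constrained Level Method. Both follow from one potential inequality, without grouping the iterations into phases.

The problems are convex, the domain has diameter $D$, and the cutting planes are $\Lambda$-Lipschitz and are all retained. If the starting accuracy $\delta_1$ is at most $\Lambda D$, an accuracy $\epsilon\le\Lambda D$ is reached in $O\big((\Lambda D/\epsilon)^2\big)$ steps. With functional constraints, the bound has a further factor $\ln(2\Lambda D/\epsilon)$. A larger $\delta_1$ adds a term of order $\ln(\delta_1/\Lambda D)$, and we show that such a term is necessary.

## 1 Introduction

We consider convex programs whose functions are known only through approximate cutting planes. Given a point $x_0$ of the domain $X$ and a tolerance $\delta$, an oracle for the function $f$ returns an affine function $l$ with

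$$l\le f \ \text{ on } X,\qquad f(x_0)-l(x_0)\le\delta. \tag{1}$$

Fábián (2000) adapted the Level Method and the Constrained Level Method of Lemaréchal, Nemirovskii, and Nesterov (1995) to such oracles, by making the tolerance proportional to the current gap. His main results, Theorems 7 and 14 of that paper, bound the numbers of steps by

$$c(\lambda,\gamma)\Big(\frac{\Lambda D}{\epsilon}\Big)^2\qquad\text{and}\qquad c(\mu,\lambda,\gamma)\Big(\frac{2\Lambda D}{\epsilon}\Big)^2\ln\frac{2\Lambda D}{\epsilon},$$

respectively. Here $\Lambda$ is a Lipschitz constant of the cuts, $D$ is the diameter of $X$, and $\lambda,\gamma,\mu$ are parameters of the methods.

The proofs known to us cut the run into phases during which the gap changes little, and then sum a geometric series. The constrained estimate needs a second subdivision, into stages during which a dual variable is fixed. The first argument is repeated in each stage, and the stages are counted by bisection.

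We need neither subdivision. We give every point of $X$ a weight that can only decrease as cuts are added, and we follow a single weighted maximum over $X$. Without constraints, the weight is a difference of function values. With constraints, it is an area.

The methods are exactly Fábián's, with all cuts retained. The proof allows $\gamma<1-\lambda$ in place of his $\gamma<(1-\lambda)^2$, and a freer choice of the dual variable. It also avoids his assertion that the gaps decrease monotonically, which can fail with inexact data.

One correction to the original statements is needed. They allow any starting accuracy $\delta_1$, but no bound independent of $\delta_1$ is possible (Remarks 4 and 7). Our bounds cover every $\delta_1$ through an additive logarithmic term. For $\delta_1\le\Lambda D$ this term is zero, and the bounds are those displayed above, the second in the nontrivial range $\epsilon\le\Lambda D$.

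Section 2 contains the potential inequality and the estimate without functional constraints. Section 3 contains the constrained estimate.

## 2 Minimization over a Polyhedron

Let $X\subset\mathbb R^n$ be a bounded convex polyhedron of diameter $D>0$, and let $f$ be a convex function to be minimized over $X$. All cuts returned by the oracle are assumed to be Lipschitz continuous with a constant $\Lambda>0$. The norm is Euclidean, and $[a]_+=\max(a,0)$.

We first recall related work. The phase argument comes from Lemaréchal, Nemirovskii, and Nesterov (1995); Nesterov (2004) gives a textbook account. Level methods for more general inexact oracles were developed by de Oliveira and Sagastizábal (2014) and, with constraints, by van Ackooij and de Oliveira (2014). Recently, Martínez-Rubio and Guzmán (2026) analyzed a bundle method by comparing the movement forced by deep cuts with a bound on total movement. Their method works in phases with frozen levels.

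We keep two ingredients of the classical proof: the projection inequality (5), and the lower bound (3) on the step length, which in its inexact form is Fábián's. Taking an extremum over all comparison points is reminiscent of work functions in online optimization; see Sellke (2020). We have not found the potential of Proposition 1 in the literature on level methods.

### 2.1 Description of the Inexact Level Method

Let $l_j$ be the cut obtained at $x_j$ with tolerance $\delta_j$. After $i$ oracle calls, put

$$f_i=\max_{j\le i}l_j,\qquad L_i=\min_X f_i,\qquad U_i=\min_{j\le i}\{f_i(x_j)+\delta_j\},\qquad \Delta_i=U_i-L_i .$$

The models $f_i$ are convex and $\Lambda$-Lipschitz, and by (1),

$$f_1\le f_2\le\dots\le f,\qquad f(x_j)\le f_i(x_j)+\delta_j\quad(j\le i). \tag{2}$$

Hence an iterate attaining $U_i$ is optimal to within $\Delta_i$.

### 2.2 The Framework of the Inexact Level Method

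*Initialization.* Choose $\epsilon>0$, $0<\lambda<1$, $0\le\gamma<1-\lambda$, $\delta_1\ge0$, and $x_1\in X$. Then repeat the following for $i=1,2,\dots$

*Update bundle.* Obtain $l_i$, and compute $L_i$ and $\Delta_i$. Stop if $\Delta_i<\epsilon$.

*Find new iterate.* Project $x_i$ onto $X_i=\{x\in X: f_i(x)-L_i\le\lambda\Delta_i\}$ to get $x_{i+1}$. Set $\delta_{i+1}=\gamma\Delta_i$.

A *step* is a passage from $x_i$ to $x_{i+1}$. The choice $\gamma=\delta_1=0$ gives the exact method.

### 2.3 Convergence Proofs

Throughout the paper, write

$$d_i=\|x_{i+1}-x_i\|,\qquad \eta=1-\lambda-\gamma,\qquad q=\frac{\gamma}{1-\lambda}<1 .$$

Let $i_0$ be the least integer $k\ge0$ with $q^k\delta_1\le\Lambda D$. Thus $i_0=0$ if $\delta_1\le\Lambda D$.

The function $f_i-L_i$ is at least $\Delta_i-\delta_i$ at $x_i$, and at most $\lambda\Delta_i$ at $x_{i+1}$. It is $\Lambda$-Lipschitz, so

$$(1-\lambda)\Delta_i\le\Lambda d_i+\delta_i,\qquad \delta_{i+1}=\gamma\Delta_i. \tag{3}$$

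The next two statements apply to both methods. They concern any $s$ steps in which $x_{i+1}$ is the projection of $x_i\in X$ onto a nonempty closed convex set $X_i\subseteq X$.

Let $0<\kappa<1$. Bounded functions $w_1\ge w_2\ge\dots\ge w_s\ge0$ on $X$ will be called *$\kappa$-weights* if $W_i:=\sup_Xw_i>0$ and

$$w_i(u)\le(1-\kappa)W_i\qquad(u\in X\setminus X_i). \tag{4}$$

**Proposition 1** *For any $\kappa$-weights and $1\le t\le s$,*

$$\sum_{i=t}^s d_i^2\le D^2\Big(1+\frac1\kappa\ln\frac{W_t}{W_s}\Big).$$

**Proof.** For $x\in X$, define

$$\Phi_i(x)=\sup_{u\in X}\ w_i(u)\,e^{\kappa\|x-u\|^2/D^2}.$$

Then $W_i\le\Phi_i(x)\le e^\kappa W_i$ and $\Phi_{i+1}\le\Phi_i$. A point outside $X_i$ contributes at most $(1-\kappa)e^\kappa W_i<W_i$, so the supremum may be restricted to $X_i$. For $u\in X_i$, the projection satisfies $\langle x_i-x_{i+1},u-x_{i+1}\rangle\le0$, that is,

$$\|x_{i+1}-u\|^2\le\|x_i-u\|^2-d_i^2. \tag{5}$$

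Therefore $\Phi_i(x_{i+1})\le e^{-\kappa d_i^2/D^2}\,\Phi_i(x_i)$. Chaining these inequalities gives

$$W_s\le\Phi_s(x_{s+1})\le e^\kappa W_t\exp\Big(-\frac{\kappa}{D^2}\sum_{i=t}^sd_i^2\Big).$$

Now take logarithms. □

**Corollary 2** *Suppose also that nonnegative numbers $\Delta_i,\delta_i$ satisfy (3) for $i\le s$. Then for $i_0<t\le s$ we have $\delta_t\le\Lambda D/\eta$ and*

$$\sum_{i=t}^s\Delta_i^2\le\frac{4(\Lambda D)^2}{\kappa\eta^4}\Big(1+\ln\frac{W_t}{W_s}\Big). \tag{6}$$

**Proof.** From (3) and $d_i\le D$ we get $\delta_{i+1}\le q(\Lambda D+\delta_i)$. Hence

$$\delta_t\le q^{t-1}\delta_1+\frac{q\Lambda D}{1-q}\le\frac{\Lambda D}{1-q}\le\frac{\Lambda D}{\eta}.$$

Regard $\Delta$, $d$, $\delta$ as vectors indexed by $t,\dots,s$. By (3) and the triangle inequality,

$$(1-\lambda)\|\Delta\|\le\Lambda\|d\|+\|\delta\|\le\Lambda\|d\|+\delta_t+\gamma\|\Delta\|.$$

So $\eta\|\Delta\|\le\Lambda\|d\|+\Lambda D/\eta$. By Proposition 1, each term on the right is at most $(\Lambda D/\eta)\sqrt{(1+\ln(W_t/W_s))/\kappa}$. □

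**Theorem 3** *For every $\epsilon>0$, the method of Section 2.2 obtains a gap smaller than $\epsilon$ after at most*

$$i_0+\frac{120}{\lambda\eta^4}\Big(\frac{\Lambda D}{\epsilon}\Big)^2$$

*steps.*

**Proof.** Suppose $s>i_0$ steps are made, so that $\Delta_i\ge\epsilon$ for $i\le s$. Put

$$\bar U_i=\min_{j\le i}\{f(x_j)+\delta_j\},\qquad w_i(u)=[\bar U_i-f_i(u)]_+ .$$

These functions decrease with $i$, and $W_i=\bar U_i-L_i$. If $j$ attains $U_i$, then $\delta_j\le\Delta_i$, and (2) gives $U_i\le\bar U_i\le U_i+\delta_j$. Thus $\Delta_i\le W_i\le2\Delta_i$. Outside $X_i$ we have $w_i\le W_i-\lambda\Delta_i\le(1-\lambda/2)W_i$. So the $w_i$ are $\kappa$-weights with $\kappa=\lambda/2$.

Let $K=8(\Lambda D)^2/(\lambda\eta^4)$ and $S_t=K^{-1}\sum_{i=t}^s\Delta_i^2$, with $S_{s+1}=0$. For $i_0<t\le s$, inequality (6) gives $\epsilon\le W_s\le e^{1-S_t}W_t\le2e^{1-S_t}\Delta_t$. Squaring, we obtain

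$$\epsilon^2\le4e^2K(S_t-S_{t+1})e^{-2S_t}\le4e^2K\int_{S_{t+1}}^{S_t}e^{-2y}\,dy .$$

Summing over $t$ gives $(s-i_0)\epsilon^2\le2e^2K$. Finally, $16e^2<120$. □

**Remark 4** *Let $\gamma,\delta_1>0$. Since $\Delta_i\ge\min_{j\le i}\delta_j$, induction gives $\Delta_i\ge\gamma^{i-1}\delta_1$. Every run therefore takes at least $\ln(\delta_1/\epsilon)/\ln(1/\gamma)$ steps, so a term like $i_0$ is necessary.*

*The gap itself can increase. Take $X=[0,1]$, $f(x)=|x|$, $x_1=\delta_1=1$, $l_1=0$, and $l_2(x)=x$. Then $x_2=1$, $\Delta_1=1$, and $\Delta_2=1+\gamma$. This is why the weights use $\bar U_i$ in place of $U_i$.*

## 3 Constrained Minimization

Let $X$ be as before, and let $f,g^1,\dots,g^m$ be convex and $\Lambda$-Lipschitz on $X$. With $g=[\max_kg^k]_+$, the problem is

$$F=\min\{f(x): x\in X,\ g(x)\le0\}.$$

We assume that it is feasible. The error of a point $x\in X$ is $\varepsilon(x)=\max\{f(x)-F,\,g(x)\}$. It never exceeds $\Lambda D$, so only accuracies $\epsilon\le\Lambda D$ need to be considered.

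At $x_j$, the oracle returns $\Lambda$-Lipschitz cuts $l_j$ for $f$ and $z_j$ for $g$. Both satisfy (1) with tolerance $\delta_j$.

### 3.1 Description of the Inexact Constrained Level Method

The definitions below, and the facts (7) and (8), follow Lemaréchal, Nemirovskii, and Nesterov (1995) and Fábián (2000). Put

$$f_i=\max_{j\le i}l_j,\qquad g_i=\Big[\max_{j\le i}z_j\Big]_+,\qquad F_i=\min\{f_i(x):x\in X,\ g_i(x)=0\}.$$

Then (2) holds for both $f$ and $g$, and $F_i\le F$. For $0\le\alpha\le1$, define the concave function

$$h_i(\alpha)=\min_{j\le i}\big\{\alpha(f_i(x_j)-F_i)+(1-\alpha)g_i(x_j)+\delta_j\big\},$$

and let $H_i=\max_{[0,1]}h_i$. By the minimax theorem for matrix games,

$$H_i=\min_r\ \max\Big\{\sum_{j\le i} r_j(f_i(x_j)+\delta_j)-F_i,\ \ \sum_{j\le i} r_j(g_i(x_j)+\delta_j)\Big\},$$

where $r$ ranges over probability vectors. For a minimizing $r$, let $x_i^\star=\sum_jr_jx_j$. Convexity and (2) give

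$$\varepsilon(x_i^\star)\le H_i. \tag{7}$$

Suppose $H_i>0$. Since $h_i(0)\ge0$, the set where $h_i\ge0$ is an interval $[0,\bar\alpha_i]$ with $\bar\alpha_i>0$. For a parameter $0<\mu<1$, we allow any dual variable

$$\alpha_i\in\big[\tfrac\mu2\bar\alpha_i,\ (1-\tfrac\mu2)\bar\alpha_i\big].$$

Fábián's rule is a special case: it keeps $\alpha_{i-1}$ when this is allowed, and otherwise takes $\bar\alpha_i/2$.

In this section, $\Delta_i$ denotes $h_i(\alpha_i)$. The point $\alpha_i$ lies between a maximizer of $h_i$ and an endpoint of $[0,\bar\alpha_i]$, at distance at least $\mu\bar\alpha_i/2$ from that endpoint. By concavity,

$$\Delta_i\ge\tfrac\mu2H_i. \tag{8}$$

### 3.2 The Framework of the Inexact Constrained Level Method

*Initialization.* Choose $\epsilon,\lambda,\gamma,\delta_1,x_1$ as in Section 2.2, and $0<\mu<1$. Then repeat the following for $i=1,2,\dots$

*Update bundle.* Obtain $l_i$ and $z_i$, and compute $F_i$ and $H_i$. If $H_i<\epsilon$, stop and return $x_i^\star$.

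*Tune dual variable.* Choose $\alpha_i$ as above, and put $\Delta_i=h_i(\alpha_i)$.

*Find new iterate.* Project $x_i$ onto

$$X_i=\{x\in X:\ \alpha_i(f_i(x)-F_i)+(1-\alpha_i)g_i(x)\le\lambda\Delta_i\}$$

to get $x_{i+1}$. Set $\delta_{i+1}=\gamma\Delta_i$.

The set $X_i$ is nonempty, since it contains any point attaining $F_i$.

### 3.3 Convergence Proofs

The function defining $X_i$ is $\Lambda$-Lipschitz. At $x_i$ it is at least $\Delta_i-\delta_i$, by the term $j=i$ in $h_i$. So (3) holds again, and it remains to find weights.

Let $\bar h_i$ be defined like $h_i$, but with the true function values:

$$\bar h_i(\alpha)=\min_{j\le i}\big\{\alpha(f(x_j)-F_i)+(1-\alpha)g(x_j)+\delta_j\big\}.$$

For $u\in X$, put

$$w_i(u)=\int_0^1\big[\bar h_i(\alpha)-\alpha(f_i(u)-F_i)\big]_+\,d\alpha\quad\text{if }g_i(u)=0,$$

and $w_i(u)=0$ otherwise. The supremum $W_i=\int_0^1[\bar h_i]_+$ is the area under the positive part of $\bar h_i$. Measuring progress by an area recalls the volume argument for the center-of-gravity method (Levin 1965; Newman 1965). Here the area is used only in the proof.

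**Proposition 5** *Over any $s$ steps of the method, the $w_i$ are $\kappa$-weights with $\kappa=\lambda\mu^2/32$. Moreover, $\int_0^1[h_i]_+\le W_i\le2H_i$.*

**Proof.** The number $F_i$ cancels in the integrand of $w_i$. As $i$ grows, the minimum has more terms, $f_i$ increases, and the set $\{g_i=0\}$ shrinks. Hence $w_{i+1}\le w_i$.

Let $b(\alpha)$ be the $j$th affine function in the definition of $h_i$. By (2), its counterpart in $\bar h_i$ lies between $b(\alpha)$ and $b(\alpha)+\delta_j$. Since $\delta_j\le b(0)$ and $b(\alpha)+b(0)=2b(\alpha/2)$, we get

$$h_i(\alpha)\le\bar h_i(\alpha)\le2h_i(\alpha/2).$$

This proves the stated bounds on $W_i$, and shows that $W_i>0$. It also shows that $\bar h_i(\alpha)<0$ for $\alpha>2\bar\alpha_i$. With (8) and $\alpha_i\ge\mu\bar\alpha_i/2$, it follows that

$$W_i\le4\bar\alpha_iH_i\le\frac{16}{\mu^2}\,\alpha_i\Delta_i. \tag{9}$$

To check (4), let $u\in X\setminus X_i$. We may assume $g_i(u)=0$. Then $\rho:=f_i(u)-F_i$ exceeds $\lambda\Delta_i/\alpha_i$. On $[0,\alpha_i]$, concavity and $h_i(0)\ge0$ give $\bar h_i(\alpha)\ge h_i(\alpha)\ge\alpha\Delta_i/\alpha_i$. So the area lost at $u$ includes a triangle with base $\alpha_i$ and height $\lambda\Delta_i$:

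$$W_i-w_i(u)=\int_0^1\min\big\{[\bar h_i(\alpha)]_+,\ \alpha\rho\big\}\,d\alpha\ \ge\ \int_0^{\alpha_i}\frac{\lambda\Delta_i}{\alpha_i}\,\alpha\,d\alpha=\frac{\lambda\alpha_i\Delta_i}{2}.$$

By (9), this is at least $\kappa W_i$. □

**Theorem 6** *Let $0<\epsilon\le\Lambda D$. The method of Section 3.2 stops with $\varepsilon(x_i^\star)<\epsilon$ after at most*

$$i_0+c(\mu,\lambda,\gamma)\Big(\frac{2\Lambda D}{\epsilon}\Big)^2\ln\frac{2\Lambda D}{\epsilon}$$

*steps, where $c(\mu,\lambda,\gamma)=128\log_2(16e/\eta)/(\lambda\mu^4\eta^4)$.*

**Proof.** Suppose $s>i_0$ steps are made, so that $H_i\ge\epsilon$ for $i\le s$. Let $t=i_0+1$.

Both $f_i-F_i$ and $g_i$ vanish at a point of $X$, so their absolute values on $X$ are at most $\Lambda D$. This has two consequences. First, by Proposition 5 and Corollary 2,

$$W_t\le2H_t\le2(\Lambda D+\delta_t)\le4\Lambda D/\eta.$$

Second, $h_s$ is $2\Lambda D$-Lipschitz. Its maximum is at least $\epsilon$, and $\epsilon/(2\Lambda D)\le1/2$. Hence a triangle with height $\epsilon$ and base $\epsilon/(2\Lambda D)$ fits under its graph, on one side of a maximizer. Therefore

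$$W_s\ge\epsilon^2/(4\Lambda D).$$

Substitute these two bounds, and $\Delta_i\ge\mu\epsilon/2$ from (8), into (6):

$$(s-i_0)\frac{\mu^2\epsilon^2}{4}\le\frac{128(\Lambda D)^2}{\lambda\mu^2\eta^4}\Big(\ln\frac{4e}{\eta}+2\ln\frac{2\Lambda D}{\epsilon}\Big).$$

Since $\ln(2\Lambda D/\epsilon)\ge\ln2$, this gives the stated bound on $s$. The accuracy at termination follows from (7). □

**Remark 7** *A term like $i_0$ is necessary here too. Take $X=[0,1]$, $f=0$, $g(x)=|x|$, $x_1=1$, and $\gamma>0$. Let $l_j=0$. Let $z_j=0$ when $\delta_j\ge1$, and $z_j(x)=x$ otherwise. As long as $\gamma^{i-1}\delta_1\ge1$, we have $h_i\equiv\gamma^{i-1}\delta_1$ and $X_i=X$. The iterates stay at $1$, and $\varepsilon(x_i^\star)=1$.*

*With $\delta_1=1$, the same example gives $h_1(0)=1$ and $h_2(0)=1+\gamma$. So the functions $h_i$ need not decrease with $i$.*

## 4 Summary and Conclusions

Both estimates rest on one observation: if a level set contains every point of nearly maximal weight, then projecting onto it decreases the potential of Proposition 1. The triangle inequality turns this into a bound on the sum of the squared gaps, and absorbs the oracle errors.

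The constrained theorem does not use the unconstrained one. Its proof never asks when the dual variable changes, or whether a particular step reduces the gap. Its logarithmic factor is the logarithm of the ratio of the initial area to the final area.

The constants have not been optimized. The monotonicity of the weights uses the whole bundle, so the strategies for discarding cuts in Fábián's Remarks 4 and 8 are not covered.
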